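\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{result}[theorem]{Result}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ti}{_{2\to\infty}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\dr}{d_{\square}}
\allowdisplaybreaks

\title{Sharp Bernstein--von Mises Rates and Simultaneous Coverage for Spectral-Assisted Network Variational Inference}
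\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral-assisted network variational inference (SANVI), introduced by Wu and Xie, fits a Gaussian distribution to a surrogate posterior of each latent position in a generalized random dot product graph. Its Bernstein--von Mises theorem concerns one vertex of a dense graph and has error $(\log n)^{-1/2}$. This paper treats any $m$ vertices jointly, in graphs with expected degrees of order $N\gg\log n$. The error is of order $\sqrt{m/N}$ in total variation and $\sqrt{\log^3(em)/N}$ over all measurable product sets. If the edge probabilities are at most $1/3$, no product of Gaussian distributions approximates the posterior at a better rate. We also find the limiting frequentist coverage of the simultaneous variational credible ellipsoids. It is nominal if and only if $N\gg\log^3m$, and it is zero if $N\ll\log^3m$. Likelihood contours anchored at the variational means remove this defect: they have the nominal posterior probability and coverage for all $n$ vertices at once whenever $N\gg\log n$.
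\end{abstract}

\section{Introduction}

Relational data in the social, biological, and computer sciences are commonly recorded as graphs. Many models for such data attach an unobserved feature to each vertex, among them the stochastic block model \citep{holland} and the random dot product graph \citep{young}. We work with the generalized random dot product graph (GRDPG) of \citet{rubin}, which contains both. Its edge probabilities are indefinite inner products of low-dimensional latent positions.

The standard estimator of these positions is the adjacency spectral embedding (ASE). \citet{xiexu} showed that a one-step likelihood update has a smaller asymptotic covariance. \citet{wuxie22} then constructed a separable surrogate likelihood for random dot product graphs, and proved a Bernstein--von Mises theorem and vertex-wise coverage when the expected degrees grow faster than $\log n$.

To avoid Markov chain Monte Carlo, \citet{wuxie25} proposed an extended surrogate likelihood (ESL) for GRDPG and a Gaussian variational approximation to its posterior, called SANVI. Their Theorems 3.3 and 3.4 bound the total variation distances from the posterior and the variational posterior of one vertex to a Gaussian limit by multiples of $(\log n)^{-1}$ and $(\log n)^{-1/2}$. These theorems assume a dense graph; the authors remark, without proof, that this can be relaxed. The bounds do not identify the true accuracy of the method. They also do not justify statements about many vertices at once, which are needed whenever the vertices of interest are chosen after looking at the data.

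In this paper we settle both questions under the general model assumptions of \citet{wuxie25}. Let $N\gg\log n$ be the order of the expected degrees, and consider any $m\le n$ vertices.
\begin{enumerate}
\item The joint posterior, the joint variational posterior, and their Gaussian limit are within $O_\prob(\sqrt{m/N})$ of each other in total variation. Over measurable product sets they are within $O_\prob(\sqrt{\log^3(em)/N})$. For one vertex of a dense graph, the rate improves from $(\log n)^{-1/2}$ to $n^{-1/2}$.
\item Both rates are sharp in every model with edge probabilities at most $1/3$, in particular in every sparse model. The lower bounds apply to all products of Gaussian distributions.
\item Simultaneous SANVI ellipsoids of level $1-\alpha$ have coverage $(1-\alpha)^{\Theta}+o(1)$ for an explicit $\Theta\ge1$. They are valid exactly when $N\gg\log^3m$. Suitable contours of the ESL are valid for every $m\le n$ with no additional condition.
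\end{enumerate}

Several earlier ideas enter our analysis. For a single posterior with a four times differentiable potential, \citet{kr} obtained the root-sample-size accuracy of Gaussian variational inference and its cubic leading term. \citet{kats} and \citet{durante} studied the same skewness effect for the Laplace approximation. Our Lemma \ref{lem:expansion} is a fixed-dimensional expansion of that kind. We prove it directly because the ESL is only twice differentiable globally. Approximation over rectangles is familiar from \citet{cck}, and credible rectangles were studied by \citet{yano}. The closest simultaneous limit theorem that we know is the Gumbel law of \citet{chang} for singular vectors under Gaussian noise. Their signal condition corresponds formally to $N\gg\log^2n$.

The main difficulty is that the ESL contains an embedding computed from the same edges, while simultaneous coverage requires probabilities of order $1/n$ with vanishing relative error. We use the leave-one-out method \citep{abbe,xie24} to treat the ESL, conditionally, as a slightly misspecified Bernoulli likelihood. We then integrate a change of measure over the parameter space, in the tradition of \citet{woodroofe} and \citet{chanlai}, and evaluate it by a Fourier local limit argument of the type in \citet{stone}.

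Section \ref{sec:background} recalls the model and the ESL. Section \ref{sec:main} states the main results, Section \ref{sec:examples} evaluates them in examples, and Section \ref{sec:discussion} discusses their scope. The proofs are in the appendices.

\medskip\noindent
\textit{Notations}: We write $[n]=\{1,\ldots,n\}$ and $a\wedge b=\min(a,b)$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|\ti$ are the spectral norm, the Frobenius norm, and the largest row norm. A cubic form is identified with its symmetric tensor, whose operator norm is also $\|\cdot\|$. The vector $Z$ has law $\Phi=\mathrm N(0,I_d)$, and $\sigma$ is the uniform probability measure on the unit sphere $\mathbb S^{d-1}$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the constants in the assumptions and on the exponent $c$ in probability bounds $1-n^{-c}$. In the coverage results they may also depend on $\alpha$. All statements are for sufficiently large $n$.

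\section{The model and the surrogate likelihood}\label{sec:background}

\subsection{Background on the graph model}

Fix $p\ge1$ and $q\ge0$, and put $d=p+q$ and $J=\mathrm{diag}(I_p,-I_q)$. Let $X_0\in\R^{n\times d}$ be deterministic with rows $x_{0i}\T$, and let $\rho_n\in(0,1]$. The adjacency matrix $A$ is symmetric, with independent entries
\[
A_{ij}\sim\mathrm{Bernoulli}(p_{ij})\quad(i\le j),\qquad p_{ij}=\rho_nx_{0i}\T v_j,\qquad v_j=Jx_{0j}.
\]
We write $P=[p_{ij}]$ and $N=n\rho_n$.

Let the diagonal matrix $S$ contain the $d$ eigenvalues of $A$ of largest modulus, sorted decreasingly as real numbers. Let $U$ contain corresponding orthonormal eigenvectors. The signature-adjusted ASE is $\widetilde X=U|S|^{1/2}\mathrm{sgn}(S)$, with rows $\widetilde x_j\T$.

The positions can be recovered only up to an orthogonal transformation. Put $U_0=X_0(X_0\T X_0)^{-1/2}$. Let $W$ be block diagonal, with blocks equal to the orthogonal polar factors of the $p\times p$ and $q\times q$ diagonal blocks of $U\T U_0$. This is the alignment used by \citet{wuxie25}. The aligned true positions are $x_i^\circ=\rho_n^{1/2}Wx_{0i}$.

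\subsection{The likelihood and its posterior}

Given $\tau_n\in(0,1)$, let $\psi_n$ be the $C^2$ function that equals $\log$ on $[\tau_n,1]$ and is quadratic on each of the two remaining half-lines. Thus $-\tau_n^{-2}\le\psi_n''\le-1$. The ESL of \citet{wuxie25} for vertex $i$ is
\[
\widehat\ell_i(x)=\sum_{j=1}^n\{A_{ij}\psi_n(x\T\widetilde x_j)+(1-A_{ij})\psi_n(1-x\T\widetilde x_j)\},\qquad x\in\R^d.
\]
Its maximizer is denoted by $\widehat x_i$. For a prior density $\pi_i$, the posterior $\Pi_i$ has density proportional to $\pi_i\exp(\widehat\ell_i)$.

\section{Joint inference with the variational posterior}\label{sec:main}

The variational posterior $Q_i=\mathrm N(x_i^*,\Sigma_i^*)$ minimizes $D_{\mathrm{KL}}(Q\|\Pi_i)$ over nondegenerate Gaussian distributions $Q$. The Fisher information and the Gaussian limit are
\[
G_i=\frac1n\sum_{j=1}^n\frac{\rho_nv_jv_j\T}{p_{ij}(1-p_{ij})},\qquad
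\cN_i=\mathrm N\{\widehat x_i,(nWG_iW\T)^{-1}\}.
\]
For a nonempty $\cS\subset[n]$ of size $m$, let $\Pi_\cS$, $Q_\cS$, and $\cN_\cS$ be the products over $i\in\cS$. We compare them in the total variation distance $\tv$ and in
\[
\dr(R,R')=\sup\Big\{\Big|R\Big(\prod_{i\in\cS}B_i\Big)-R'\Big(\prod_{i\in\cS}B_i\Big)\Big|:B_i\subset\R^d\text{ Borel}\Big\}.
\]
This distance controls simultaneous vertex-wise credible sets of arbitrary shape. It equals $\tv$ when $m=1$.

\begin{assumption}\label{as:model}
The signature $(p,q)$ is fixed, and there are constants $\delta\in(0,1/2)$ and $\lambda>0$ such that:
\begin{enumerate}
\item[(a)] $|x_{0i}|\le1$ and $x_{0i}\T Jx_{0j}\in[\delta,1-\delta]$ for all $i,j$;
\item[(b)] $X_0\T X_0/n\succeq\lambda I_d$, and $X_0\T X_0$ commutes with $J$;
\item[(c)] $N/\log n\to\infty$ and $\delta^2<\tau_n/\rho_n<\delta/2$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:prior}
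Each $\log\pi_i$ is concave and $C^2$ on $\R^d$. The quantities $|\nabla\log\pi_i(0)|$ and $\sup_x\|\nabla^2\log\pi_i(x)\|$ are bounded uniformly in $i$ and $n$. The priors may be improper.
\end{assumption}

These conditions follow from Assumptions 1 and 2 of \citet{wuxie25}. We need no gaps between the nonzero eigenvalues, and the flat prior is allowed.

\subsection{Bernstein--von Mises rates}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:model} and \ref{as:prior} hold, and fix $c>0$. With probability at least $1-n^{-c}$, every $\Pi_i$ is proper and every $\widehat x_i$ and $Q_i$ exists uniquely. For each deterministic $\cS$ of size $m$ and each $t\ge1$, with probability at least $1-e^{-t}-n^{-c}$, any two measures $R,R'\in\{\Pi_\cS,Q_\cS,\cN_\cS\}$ satisfy
\[
\tv(R,R')\lesssim\sqrt{\frac{tm}{N}},\qquad
\dr(R,R')\lesssim\log(em)\sqrt{\frac{\log(em)+t}{N}}.
\]
For the pair $(\Pi_\cS,Q_\cS)$, the bounds with $t=1$ hold with probability at least $1-n^{-c}$.
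\end{theorem}

Taking $\rho_n=1$, $m=1$, and $t$ of order $\log n$ replaces both logarithmic bounds of \citet{wuxie25} by $\sqrt{(\log n)/n}$, at the same level of confidence. The next theorem shows that the dependence on $m$ and $N$ cannot be improved.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:model} and \ref{as:prior} hold, let $\max_{i,j}p_{ij}\le1/3$, and fix $c>0$. With probability at least $1-n^{-c}$, for all $\cS$ and all products $R=\bigotimes_{i\in\cS}R_i$ of nondegenerate Gaussian distributions,
\[
\tv(\Pi_\cS,R)\gtrsim1\wedge\sqrt{\frac mN},\qquad
\dr(\Pi_\cS,R)\gtrsim1\wedge\sqrt{\frac{\log^3(em)}N}.
\]
If moreover $\rho_n\to0$ or the priors are flat, then $\tv(Q_\cS,\cN_\cS)\gtrsim1\wedge\sqrt{m/N}$ on the same event.
\end{theorem}

In these models, SANVI therefore recovers the joint posterior in total variation if and only if $m=o(N)$. It recovers the posterior probabilities of all product sets for the whole network if and only if $N\gg\log^3n$.

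The efficiency of the variational mean, proved for dense graphs by \citet{wuxie25}, also extends.

\begin{theorem}\label{thm:clt}
Under Assumptions \ref{as:model} and \ref{as:prior}, for any deterministic sequence of vertices $i=i_n$,
$\sqrt n\,G_i^{1/2}(W\T x_i^*-\rho_n^{1/2}x_{0i})$ converges in distribution to $\mathrm N(0,I_d)$.
\end{theorem}

\subsection{Simultaneous coverage}

Fix $\alpha\in(0,1)$. Put $\bar F(t)=\prob(\chi_d^2>2t)$ and define $t_m$ by $\{1-\bar F(t_m)\}^m=1-\alpha$. Consider
\[
\mathcal E_i=\{x:(x-x_i^*)\T(\Sigma_i^*)^{-1}(x-x_i^*)\le2t_m\},\qquad
\mathcal L_i=\{x:\widehat\ell_i(x)\ge\widehat\ell_i(x_i^*)-t_m\}.
\]
The product of the ellipsoids $\mathcal E_i$ has $Q_\cS$-probability exactly $1-\alpha$. Its coverage is governed by the cubic forms
\begin{equation}\label{eq:T}
T_i(u)=\frac1n\sum_{j=1}^n\frac{\rho_n^2(1-2p_{ij})}{p_{ij}^2(1-p_{ij})^2}\,(v_j\T G_i^{-1/2}u)^3.
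\end{equation}

\begin{theorem}\label{thm:coverage}
Let Assumptions \ref{as:model} and \ref{as:prior} hold, and let $\cS=\cS_n$ be deterministic sets of any sizes $1\le m\le n$.
\begin{enumerate}
\item[(a)] We have $\prob(x_i^\circ\in\mathcal E_i\text{ for all }i\in\cS)=(1-\alpha)^{\Theta_\cS}+o(1)$, where
\[
\Theta_\cS=\frac1m\sum_{i\in\cS}\int\cosh\Big\{\frac{(2\log m)^{3/2}}{3\sqrt N}\,T_i(\omega)\Big\}\,\sigma(d\omega).
\]
This probability tends to $1-\alpha$ if and only if $(\log m)^3/N\to0$. It tends to zero if $(\log m)^3/N\to\infty$.
\item[(b)] We have $\prob(x_i^\circ\in\mathcal L_i\text{ for all }i\in\cS)\to1-\alpha$. Also, $\Pi_\cS(\prod_{i\in\cS}\mathcal L_i)\to1-\alpha$ in probability.
\end{enumerate}
\end{theorem}

Thus, when $\log n\ll N\ll\log^3n$, the whole-network variational credible set misses the truth with probability tending to one, in every model satisfying the assumptions. Part (b) shows that the Gaussian shape is responsible, and that the surrogate posterior itself still supplies a calibrated set. Each $\mathcal L_i$ is convex, and membership can be checked from the SANVI output in $O(n)$ operations.

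\section{Examples}\label{sec:examples}

\subsection{A stochastic block model}

Suppose there are $d$ blocks of sizes $n_1,\ldots,n_d$, with a nonsingular matrix $B$ of edge probabilities. Let vertex $i$ lie in block $l$, and let $v_{(k)}$ be the common value of $v_j$ in block $k$. By the definition of $G_i$, the $d$ vectors
$[\rho_nn_k/\{nB_{lk}(1-B_{lk})\}]^{1/2}G_i^{-1/2}v_{(k)}$
form an orthonormal basis. In that basis,
\[
\frac{T_i(u)}{\sqrt N}=\sum_{k=1}^d\frac{1-2B_{lk}}{\sqrt{n_kB_{lk}(1-B_{lk})}}\,u_k^3.
\]
The $k$th coefficient is the skewness of the number of neighbors of $i$ in block $k$.

\subsection{An Erd\H{o}s--R\'enyi graph at the threshold}

Take one block, $\cS=[n]$, and expected degree $\gamma\log^3n$. Then $\Theta_\cS\to\cosh\sqrt{8/(9\gamma)}$. The table evaluates the limits in Theorem \ref{thm:coverage} at $\alpha=0.05$. Its entries are asymptotic values, not simulation results.
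\begin{center}
\begin{tabular}{l|cccc}
\hline
$\gamma$ & 10 & 1 & 0.1 & 0.05\\ \hline
Ellipsoids $\mathcal E_i$ & 0.948 & 0.927 & 0.602 & 0.176\\
Contours $\mathcal L_i$ & 0.950 & 0.950 & 0.950 & 0.950\\ \hline
\end{tabular}
\end{center}

\section{Discussion}\label{sec:discussion}

We have determined the joint Bernstein--von Mises rates of SANVI and the limiting coverage of its simultaneous credible ellipsoids. The effective sample size is the expected degree. The cubic form $T_i$ accounts for both the approximation error and the loss of coverage, and the contours $\mathcal L_i$ restore coverage without sampling.

As in \citet{wuxie25}, the dimension is fixed and the results concern the exact variational minimizer, so they do not include optimization error. We do not treat degrees of order $\log n$ or smaller, and we give no rate for the remainders in Theorem \ref{thm:coverage}. For the pair $(Q_\cS,\cN_\cS)$, our lower bound is in total variation only.

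\appendix

\section{Preliminary Results}

Assumptions \ref{as:model} and \ref{as:prior} are in force throughout. Write $\rho=\rho_n$ and
\[
s=N^{-1/2},\qquad\eta=s\sqrt{\log n},\qquad\zeta=s+\sqrt{(\log n)/n}.
\]
Then $s\le\zeta\le2\eta\to0$ and $\zeta\sqrt{\log n}\to0$. For any $c'>0$, $e^{-c'N}$ is eventually smaller than every fixed power of $1/n$. The eigenvalues of $G_i$ lie in $[\lambda,\delta^{-2}]$, and $\|T_i\|\lesssim1$. Besides textbook facts, we use three known results.

\begin{result}\label{res:tools}
(i) If an independent-edge graph has edge probabilities at most $N/n$, with $N\ge\log n$, then $\|A-\E A\|\le C_c\sqrt N$ with probability at least $1-n^{-c}$ \citep[Theorem 5.2]{lei}. Self-loops change this norm by at most one.

(ii) If $X_j$ are independent and centered with $\sum_j\E X_j^2=1$, then the distribution function of $\sum_jX_j$ at $x$ differs from the standard normal one by at most $C(1+|x|)^{-3}\sum_j\E|X_j|^3$ \citep{bikelis}.

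(iii) For probability measures $R_i,R_i'$, we have $\tv(\bigotimes_iR_i,\bigotimes_iR_i')\ge\frac16[1\wedge\{\sum_i\tv(R_i,R_i')^2\}^{1/2}]$ \citep[Theorem 1]{kont}. The statement there is for finite spaces; it extends by mapping each coordinate to the indicator of a set attaining its distance.
\end{result}

Let $E=A-P$. Obtain $E^{(k)}$ by setting row and column $k$ of $E$ to zero. The matrix $A^{(k)}=P+E^{(k)}$ is measurable with respect to the $\sigma$-field $\cF_k$ generated by $\{A_{jl}:j,l\ne k\}$. Define $U^{(k)},S^{(k)}$ from $A^{(k)}$ as $U,S$ are defined from $A$. Let $\cP,\cP_0,\cP_k$ be the projections onto the ranges of $U,U_0,U^{(k)}$. Set
\[
V=X_0J,\qquad Y=\rho^{-1/2}\widetilde XW,\qquad Y^{(k)}=\cP_kV,
\]
with rows $v_j$, $y_j$, and $y_j^{(k)}$, viewed as column vectors.

\begin{lemma}[Stability of the embedding]\label{lem:spectral}
With probability at least $1-n^{-c}$, we have $\max_i\sum_jA_{ij}\le2N$, $\|Y-V\|\ti\lesssim\eta$, and, for all $i,k$,
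\begin{gather}
\|Y^{(k)}-V\|\ti\lesssim\eta,\quad
\|Y^{(k)}-V\|_{\mathrm F}^2\lesssim ns^2,\quad
\Big\|\sum_j\frac{\rho v_j(y_j^{(k)}-v_j)\T}{p_{kj}(1-p_{kj})}\Big\|\lesssim ns\zeta,\label{eq:loo}\\
\sum_j(A_{ij}+\rho)|y_j-y_j^{(k)}|\lesssim\zeta/s.\label{eq:stability}
\end{gather}
\end{lemma}

\begin{proof}
\textit{Concentration.} Put $\beta=\|U\|\ti$ and $\beta_k=\|U^{(k)}\|\ti$. Both are at least $n^{-1/2}$. Let $g$ range over the columns of $\sqrt nU_0$ and of the $n$ matrices with rows $\rho v_j\T/\{p_{kj}(1-p_{kj})\}$. These vectors are deterministic with bounded entries. By Result \ref{res:tools}(i), Bernstein's inequality, and a union bound, with the stated probability all degrees are at most $2N$, $\|E^{(k)}\|\le\|E\|\lesssim\sqrt N$, and
\begin{align}
|e_k\T EU^{(k)}|&\lesssim\sqrt{\rho\log n}+\beta_k\log n\lesssim N\eta\beta_k,\label{eq:row}\\
|g\T EU_0|&\lesssim\sqrt{N\log n}+(\log n)/\sqrt n\lesssim\sqrt n\,\zeta/s.\label{eq:bilinear}
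\end{align}
Here $e_k$ is the $k$th basis vector, and \eqref{eq:row} is obtained conditionally on $\cF_k$. Bound \eqref{eq:bilinear} also holds for $E^{(k)}$, because the difference is $O(n^{-1/2}\sum_j|E_{kj}|)=O(\sqrt n)$. The rest of the proof is deterministic.

The nonzero eigenvalues of $P$ have moduli in $[\lambda N,N]$. By Weyl's inequality, $\mathrm{sgn}(S)=J$, the eigenvalues in $S$ and $S^{(k)}$ have moduli in $[\lambda N/2,2N]$, and all the others are $O(\sqrt N)$. Let $M_1,M_2$ be two of $P,A,A^{(k)}$. Let $\cP'$ be the leading projection of $M_1$, and write $M_2U_2=U_2S_2$ for the leading basis $U_2$ of $M_2$. Then $\Delta=(I-\cP')U_2$ satisfies
\begin{equation}\label{eq:DK}
\Delta=(I-\cP')(M_2-M_1)U_2S_2^{-1}+(I-\cP')M_1\Delta S_2^{-1},
\end{equation}
and the last term is $O(s\|\Delta\|)$. In particular, $\cP,\cP_0,\cP_k$ are within $O(s)$ of each other.

\textit{Row norms.} Put $D=E-E^{(k)}$ and $\Delta_k=(I-\cP)U^{(k)}$. A subscript $-k$ will mean that row $k$ is deleted. Row $k$ of $DU^{(k)}$ is bounded in \eqref{eq:row}, and $\|(DU^{(k)})_{-k}\|\lesssim\sqrt N\beta_k$. Hence \eqref{eq:DK} gives $\|\Delta_k\|\lesssim\eta\beta_k$. Since $\beta_k\le\beta+\|\Delta_k\|$, it follows that $\beta_k\le2\beta$. As $\|(I-\cP_k)U\|=\|\Delta_k\|$,
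\[
|e_k\T EU|\le|e_k\T EU^{(k)}|+\|E\|\|\Delta_k\|\lesssim N\eta\beta.
\]
The identity $(I-\cP_0)U=(I-\cP_0)EUS^{-1}$ now gives $\|(I-\cP_0)U\|\ti\lesssim\eta\beta$. Together with $\|\cP_0U\|\ti\lesssim n^{-1/2}$, this implies $\beta\lesssim n^{-1/2}$. Writing $\cP V-V=(I-\cP_0)\cP V-\cP_0(I-\cP)V$, we obtain $\|\cP V-V\|\ti\lesssim\eta$.

\textit{Alignment.} Let $H=U\T U_0$ and $S_0=\rho X_0\T X_0J$, so that $P=U_0S_0U_0\T$. We have $H\T H=I+O(s^2)$ and
\[
\|SH-HS_0\|=\|U\T EU_0\|\le\|U_0\T EU_0\|+O(s)\|E\|\lesssim\zeta/s.
\]
Suppose $f$ has a bounded Lipschitz constant on $\{\lambda/2\le|x|\le2\}$. Comparing entries in eigenbases of $S$ and $S_0$ shows that
\[
\|f(S/N)H-Hf(S_0/N)\|_{\mathrm F}\lesssim\|SH-HS_0\|_{\mathrm F}/N\lesssim s\zeta.
\]
For $f=\mathrm{sgn}$, this says that the off-diagonal blocks of $H$ are $O(s\zeta)$. Thus $\|W-H\|\lesssim s\zeta$. For $f(x)=\mathrm{sgn}(x)|x|^{1/2}$, we have $Y=\sqrt nUf(S/N)W$ and $\cP V=\sqrt nUHf(S_0/N)$. Therefore $\|Y-\cP V\|\ti\lesssim s\zeta$, and $\|Y-V\|\ti\lesssim\eta$.

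\textit{Removing a vertex.} Separating row $k$ from the other rows gives
\[
\|U\T DU^{(k)}\|\lesssim N\eta/n+\sqrt{N/n}\lesssim\sqrt{N/n}.
\]
Inserting this in \eqref{eq:DK} yields $\|(\Delta_k)_{-k}\|\lesssim s/\sqrt n$. Now decompose
\[
Y-Y^{(k)}=(Y-\cP V)+\cP(I-\cP_k)V-\Delta_k(U^{(k)})\T V.
\]
The first two terms have rows of size $O(s\zeta)$ and $O(s^2)$. In the third, row $k$ is $O(\eta)$ and the remaining rows have total Frobenius norm $O(s)$. This gives the first bound in \eqref{eq:loo}. Since $\sum_j(A_{ij}+\rho)^2\lesssim N$, the Cauchy--Schwarz inequality bounds the left side of \eqref{eq:stability} by $O(Ns\zeta+\eta+s\sqrt N)=O(\zeta/s)$.

The second bound in \eqref{eq:loo} follows from $\|\cP_k-\cP_0\|\lesssim s$. Finally, \eqref{eq:DK} gives
\[
(I-\cP_k)U_0=-(I-\cP_0)E^{(k)}U_0S_0^{-1}+O(s^2).
\]
Multiply by $g\T$ on the left and $U_0\T V$ on the right. By \eqref{eq:bilinear}, $|g\T(V-Y^{(k)})|\lesssim ns\zeta$, which is the third bound.
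\end{proof}

Let $\Omega_k\in\cF_k$ be the event that \eqref{eq:loo} holds for $k$. Introduce local coordinates $a$ by
\[
x=\rho^{1/2}W\theta_i(a),\qquad\theta_i(a)=x_{0i}+sG_i^{-1/2}a,
\]
and put $L_i(a)=\widehat\ell_i(x)-\widehat\ell_i(x_i^\circ)$. Let $\mathcal B=\{|a|\le r_0/s\}$ for a small constant $r_0$. For $a\in\mathcal B$ and $|z-v_j|\lesssim\eta$, we have $\theta_i(a)\T z\in[\delta/2,1-\delta/2]$. So, on the event of Lemma \ref{lem:spectral}, only the logarithmic part of $\psi_n$ is used in $\mathcal B$:
\[
L_i(a)=\sum_j\{l_{ij}(a,y_j)-l_{ij}(0,y_j)\},\qquad
l_{ij}(a,z)=A_{ij}\log\{\theta_i(a)\T z\}+(1-A_{ij})\log\{1-\rho\theta_i(a)\T z\}.
\]
Direct differentiation gives, in this region,
\begin{equation}\label{eq:derivatives}
\|\nabla_a^rl_{ij}\|+\|\nabla_z\nabla_a^rl_{ij}\|\lesssim s^r(A_{ij}+\rho),\qquad1\le r\le4.
\end{equation}
On $\Omega_k$, define $L_i^{(k)}$ on $\mathcal B$ by replacing $y_j$ with $y_j^{(k)}$ and, if $k\ne i$, dropping the term $j=k$. For $k\ne i$ this function is $\cF_k$-measurable. Let $\Lambda_i,\widehat a_i$ be the maximum and a maximizer of $L_i$ over $\R^d$. Define $\Lambda_i^{(k)},\widehat a_i^{(k)}$ similarly over $\mathcal B$. For any of these functions, put
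\[
\xi(L)=1+|\nabla L(0)|+s^{-1}\|\nabla^2L(0)+I\|+s^{-2}\|\nabla^3L(0)-2sT_i\|,\qquad\xi_i=\xi(L_i).
\]

\begin{lemma}[Local behavior of the likelihood]\label{lem:local}
(a) Condition on $\cF_i$, on the event $\Omega_i$, and let $L=L_i^{(i)}$. Then $\nabla L(0)$ is a sum of independent terms of size $O(s)$, with mean $O(\zeta)$ and covariance $I+O(\eta)$. For $1\le t\le N$, we have $\xi(L)\lesssim\sqrt t$ with conditional probability at least $1-e^{-t}$.

(b) There is an event $\Omega$ of probability at least $1-n^{-c}$, contained in that of Lemma \ref{lem:spectral}, on which all the maximizers are unique and, for all $i,k$,
\[
|\widehat a_i|\le2\xi_i\lesssim\sqrt{\log n},\qquad
|\widehat a_i-\widehat a_i^{(k)}|\lesssim\zeta,\qquad
|\Lambda_i-\Lambda_i^{(k)}|\lesssim\zeta\sqrt{\log n}.
\]
Moreover, $\E\{\one_\Omega\exp(c_1\xi_i^2)\}\lesssim1$ for a constant $c_1>0$.
\end{lemma}

\begin{proof}
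Write $z_j=y_j^{(i)}$ and
\begin{equation}\label{eq:gamma}
\bar p_j(a)=\rho\theta_i(a)\T z_j,\qquad\bar p_j=\bar p_j(0),\qquad
\gamma_j=\frac{s\rho G_i^{-1/2}z_j}{\bar p_j(1-\bar p_j)}.
\end{equation}
Then $\nabla L(0)=\sum_j(A_{ij}-\bar p_j)\gamma_j$ and $|\gamma_j|\lesssim s$. Replacing $(z_j,\bar p_j)$ with $(v_j,p_{ij})$ changes $\gamma_j$ by $O(s|z_j-v_j|)$ and makes the covariance exactly $I$. Since $p_{ij}-\bar p_j=-\rho(z_j-v_j)\T x_{0i}$, \eqref{eq:loo} bounds the mean by $O\{\rho s(ns\zeta+ns^2)\}=O(\zeta)$.

If $z_j=v_j$, the expectations of $\nabla^2L(0)$ and $\nabla^3L(0)$ are $-I$ and $2sT_i$. By \eqref{eq:derivatives} and \eqref{eq:loo}, using the actual $z_j$ changes $\E\nabla^rL(0)$ by $O(s^r\rho\sum_j|z_j-v_j|)=O(s^{r-1})$. Bernstein's inequality bounds its fluctuation by $O\{s^r(\sqrt{Nt}+t)\}=O(s^{r-1}\sqrt t)$. This proves (a).

For (b), intersect the event of Lemma \ref{lem:spectral} with the events in (a), taking $t$ to be a large multiple of $\log n$. By \eqref{eq:derivatives} and \eqref{eq:stability}, on $\mathcal B$,
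\begin{equation}\label{eq:compare}
\|\nabla^rL_i\|\lesssim s^{r-2}\quad(r=3,4),\qquad
\|\nabla^rL_i-\nabla^rL_i^{(k)}\|\lesssim s^{r-1}\zeta\quad(r=1,2,3).
\end{equation}
Hence $\xi_i=\xi(L_i^{(i)})+O(\zeta)\lesssim\sqrt{\log n}$. It follows that $\prob(\Omega,\ \xi_i>C\sqrt t)\le e^{-t}$ for all $t\ge1$, which gives the exponential moment. Also,
\begin{equation}\label{eq:hessian}
\|\nabla^2L_i(a)+I\|\lesssim s(\xi_i+|a|),\qquad a\in\mathcal B.
\end{equation}
For small $r_0$, the Hessians of $L_i$ and $L_i^{(k)}$ are thus at most $-I/2$ on $\mathcal B$. Their maximizers on $\mathcal B$ have norm at most twice that of the gradient at zero, so they are interior. By global concavity, that of $L_i$ is its unique global maximizer. Strong concavity and \eqref{eq:compare} with $r=1$ give the last two bounds, since both functions vanish at zero.
\end{proof}

On $\Omega$, put $H_i=-\nabla^2L_i(\widehat a_i)=I+O(s\xi_i)$. We express the three measures of vertex $i$ in the coordinate $u=H_i^{1/2}(a-\widehat a_i)$. Vertex-wise affine changes preserve $\tv$, $\dr$, and the variational problem. In this coordinate, $\cN_i=\mathrm N(0,H_i)$. Let $f_i(u)=\Lambda_i-L_i(a)$.

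\begin{lemma}[Expansion of the posterior and its approximation]\label{lem:expansion}
On $\Omega$, there are cubic forms $\widehat T_i=T_i+O(\eta)$ and vectors $b_i=O(\sqrt\rho)$, with $b_i=0$ for a flat prior, such that the following hold. Put $\varphi_i(u)=\widehat T_i(u)/3+b_i\T u$. For a constant $r_1>0$ and all $|u|\le r_1/s$,
\begin{align}
f_i(u)&=|u|^2/2-s\widehat T_i(u)/3+O(s^2|u|^4),\label{eq:f}\\
\log(d\Pi_i/d\Phi)(u)&=s\varphi_i(u)+O\{s^2(1+|u|^4)\}.\label{eq:post}
\end{align}
The variational minimizer is unique and equals $\mathrm N(\mu_i,\Sigma_i)$, where
\begin{equation}\label{eq:vi}
\mu_i=s\E\nabla\varphi_i(Z)+O(s^2),\qquad\Sigma_i=I+O(s^2).
\end{equation}
Each $R\in\{\Pi_i,Q_i,\cN_i\}$ has mass at most $e^{-c'N}$ outside $\{|u|\le r_1/s\}$. Inside this ball,
\begin{equation}\label{eq:ratio}
|\log(dR/d\Phi)(u)|\le\{Cs(1+|u|)^2(\xi+|u|)\}\wedge(1+|u|^2/4),
\end{equation}
where $\xi=1$ for $\Pi_i$ and $Q_i$, and $\xi=\xi_i$ for $\cN_i$.
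\end{lemma}

\begin{proof}
Drop the index $i$. Set $\widehat T=-\nabla^3f(0)/(2s)$. Then \eqref{eq:compare} and Lemma \ref{lem:local} give $\widehat T=T+O(\eta)$ and \eqref{eq:f}. The map from $u$ to $x$ has derivative $O(n^{-1/2})$, and $|\widehat x|\lesssim1$. As a function of $u$, the log prior therefore has Hessian $O(1/n)$ and gradient $sb=O(n^{-1/2})$ at zero.

Let $\cV$ be the negative log of the unnormalized posterior density, with $\cV(0)=0$. It is convex and $C^2$. The bound $|\psi_n''|\le\tau_n^{-2}$ gives $\|\nabla^2\cV\|\lesssim n$ everywhere. On $\{|u|\le r_1/s\}$,
\begin{equation}\label{eq:gradV}
\nabla\cV(u)=u-s\nabla\varphi(u)+O\{s^2(|u|+|u|^3)\}.
\end{equation}
Choose $r_1$ so small that $\nabla^2\cV\succeq I/2$ and $|\cV(u)-|u|^2/2|\le1/2+|u|^2/4$ on this ball. By convexity, $\cV(u)\gtrsim|u|/s$ outside it, so the integral of $e^{-\cV}$ there is at most $e^{-c'N}$. Inside it,
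\[
\big|e^{-\cV(u)}-e^{-|u|^2/2}\{1+s\varphi(u)\}\big|\lesssim s^2(1+|u|^6)e^{-|u|^2/4}.
\]
Since $\varphi$ is odd,
\begin{equation}\label{eq:normalizer}
\int e^{-\cV}=(2\pi)^{d/2}\{1+O(s^2)\}.
\end{equation}
This proves the claims about $\Pi_i$.

Up to a constant, the variational objective at $\mathrm N(\mu,B^2)$, with $B$ symmetric positive definite, is
\[
F(\mu,B)=-\log\det B+\E\cV(\mu+BZ).
\]
This function is convex and $C^2$. On $\{|\mu|\le1,\|B\|\le2\}$, its second derivative in direction $(\dot\mu,\dot B)$ is at least
\[
\tfrac12\E\{|\dot\mu+\dot BZ|^2\one(|Z|\le1)\}\gtrsim|\dot\mu|^2+\|\dot B\|_{\mathrm F}^2.
\]
Put $\mu_0=s\E\nabla\varphi(Z)$. Since $\nabla\varphi$ is even, \eqref{eq:gradV} gives
\[
\E\nabla\cV(\mu_0+Z)=O(s^2),\qquad\E\{\nabla\cV(\mu_0+Z)Z\T\}=I+O(s^2).
\]
The region outside the ball contributes only $O(ne^{-c'N})$ to these expectations. Thus $\nabla F(\mu_0,I)=O(s^2)$. Local strong convexity and global convexity give a unique minimizer within $O(s^2)$ of $(\mu_0,I)$, which is \eqref{eq:vi}. The remaining claims follow from the explicit Gaussian densities.
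\end{proof}

The next lemma is the main step toward simultaneous coverage. Let $\mathcal H_M$ be the class of functions on $\R^d$ whose supremum norm and Lipschitz constant are at most $M$.

\begin{lemma}[Tail of the likelihood ratio]\label{lem:tail}
Fix $M$, and let $t\to\infty$ with $t\le2\log n$. Uniformly in $i$, in $h\in\mathcal H_M$, and on $\Omega_i$,
\[
\prob\{\Lambda_i^{(i)}>t+h(\widehat a_i^{(i)}/\sqrt{2t})\mid\cF_i\}=\bar F(t)\Big\{\int e^{-h}\,d\sigma+o(1)\Big\}.
\]
\end{lemma}

\begin{proof}
It suffices to argue along arbitrary sequences of $i$, $h$, and realizations in $\Omega_i$. All probabilities are conditional on $\cF_i$. Write $L,\Lambda,\widehat a$ for $L_i^{(i)},\Lambda_i^{(i)},\widehat a_i^{(i)}$, and use the notation \eqref{eq:gamma}.

\textit{Step 1: an integral representation.} By Lemma \ref{lem:local}(a) and Bernstein's inequality, outside an event of probability $2e^{-2t}$ we have $\sum_jA_{ij}\le2N$ and $\xi(L)\lesssim\sqrt t$. Then, for a large constant $K$, $|\widehat a|\le K\sqrt t/2$ and $\nabla^2L=-I+O(\eta)$ on $\{|a|\le K\sqrt t\}$. In particular, $\Lambda=\{1+O(\eta)\}|\widehat a|^2/2$.

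Fix $\epsilon\in(0,1/2)$ and a continuous probability density $g$ supported in $\{|z|\le\epsilon\}$. By strong concavity, each point of its support has exactly one preimage $a$ under $\nabla L$ in that ball. This preimage satisfies $|a-\widehat a|\le2\epsilon$ and $0\le\Lambda-L(a)\le\epsilon^2$. A change of variables, as in the Kac--Rice formula, gives
\[
\int_{|a|\le K\sqrt t}g(\nabla L(a))\,da=1+O(\eta).
\]
For $y=\pm\epsilon$, put $t_a=t+h(a/\sqrt{2t})+y$ and
\[
\mathcal I(y)=\int_{\sqrt t\le|a|\le K\sqrt t}g(\nabla L(a))\one\{L(a)>t_a\}\,da.
\]
If $\Lambda\ge t-M$, all the preimages lie in this annulus. Consequently, off the exceptional event,
\begin{equation}\label{eq:sandwich}
(1-C\eta)\mathcal I(\epsilon)\le\one\{\Lambda>t+h(\widehat a/\sqrt{2t})\}\le(1+C\eta)\mathcal I(-\epsilon).
\end{equation}
For fixed $g$, the exceptional event contributes $O(t^{d/2}e^{-2t})=o(\bar F(t))$ to the expectations. It remains to compute $\E\mathcal I(y)$.

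\textit{Step 2: change of measure.} For $|a|\le K\sqrt t$, put $\Psi(a)=\log\E e^{L(a)}$ and $d\prob_a=e^{L(a)-\Psi(a)}d\prob$. Since $\bar p_j(a)$ is affine in $a$, summing over the two values of each $A_{ij}$ gives the exact formula
\[
\Psi(a)=\sum_j\log\{1+(p_{ij}-\bar p_j)\gamma_j\T a\}.
\]
By \eqref{eq:loo}, $\sum_j(p_{ij}-\bar p_j)^2\lesssim1$. Therefore
\[
\E_a\nabla L(a)=\nabla\Psi(a)=\E\nabla L(0)+O(s^2|a|)=O(\zeta),\qquad\Psi(a)=O(\zeta\sqrt t)=o(1).
\]
Up to a nonrandom term, $L(a)=\sum_jA_{ij}w_j(a)$ with $w_j(a)=\mathrm{logit}\,\bar p_j(a)-\mathrm{logit}\,\bar p_j$. With scalar error factors,
\[
\nabla w_j(a)=\{1+O(\eta)\}\gamma_j,\qquad w_j(a)=\{1+O(\eta)\}a\T\gamma_j=O(\eta).
\]
Under $\prob_a$, the $A_{ij}$ are independent with variances $\{1+O(\eta)\}p_{ij}(1-p_{ij})$. Write $a=r\omega$ with $|\omega|=1$. The covariance of $(L(a)/r,\nabla L(a))$ is then within $O(\eta)$ of that of $(\omega\T Z,Z)$, and its centered summands are $O(s)$.

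The function $k(a)=\E_aL(a)$ has $k(0)=0$ and
\[
\nabla k(a)=\E_a\nabla L(a)+\mathrm{cov}_a\{L(a),\nabla L(a)\}=a+O(\eta|a|+\zeta).
\]
So each ray contains a unique point $r_*\omega$ of the annulus with $k(r_*\omega)=t$. Uniformly on the annulus,
\begin{equation}\label{eq:radial}
r_*\sim\sqrt{2t},\qquad k(r\omega)-t=\{1+o(1)\}(r^2-r_*^2)/2.
\end{equation}
Put $\chi(x)=e^{-x}\one(x>0)$. The change of measure yields
\begin{equation}\label{eq:EI}
\E\mathcal I(y)=\{1+o(1)\}\int_{\sqrt t\le|a|\le K\sqrt t}e^{-t_a}\,\E_a\{g(\nabla L(a))\chi(L(a)-t_a)\}\,da.
\end{equation}

\textit{Step 3: a dominating function.} The Lyapunov ratio of $L(a)$ under $\prob_a$ is $O(s)$, and $sr\to0$. Result \ref{res:tools}(ii) gives, for all real $x$,
\begin{equation}\label{eq:interval}
\prob_a\{x<L(a)\le x+1\}\lesssim r^{-1}\{1+|x-k(a)|/r\}^{-3}.
\end{equation}
Sum this over $x=t_a+l$, $l\ge0$, with weights $e^{-l}$. By \eqref{eq:radial},
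\begin{equation}\label{eq:dominate}
r\,\E_a\chi(L(a)-t_a)\le C_M(1+|r-r_*|)^{-3}.
\end{equation}

\textit{Step 4: a local limit.} Fix $\omega$ and $v\in\R$, and take $r=r_*+v$. By \eqref{eq:radial} and the Lindeberg theorem, $((L(a)-t_a)/r,\nabla L(a))$ converges under $\prob_a$ to $(v+\omega\T Z,Z)$. Let $\nu_n$ be $r$ times the law of $(L(a)-t_a,\nabla L(a))$. We claim that $\nu_n$ converges vaguely to
\[
\nu(dx,dz)=\phi(v)\,dx\,\prob(Z\in dz\mid\omega\T Z=-v),
\]
where $\phi$ is the univariate standard normal density.

Let $F_0$ be the product, over the $d+1$ coordinates, of the function $x\mapsto(\sin^2x+\sin^2\pi x)/x^2$. It is strictly positive and integrable, with a continuous, compactly supported Fourier transform. Let $F$ be $F_0$ times any complex exponential of modulus one with linear phase. Write $F(x,z)=\int\widehat F(\beta,b)e^{\mathrm i\beta x+\mathrm ib\T z}\,d\beta\,db$. Then
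\[
\nu_n(F)=\int\widehat F(\beta/r,b)\,\E_a\exp\{\mathrm i\beta(L(a)-t_a)/r+\mathrm ib\T\nabla L(a)\}\,d\beta\,db.
\]
On the support of the integrand, the coefficient of each $A_{ij}$ in the exponent is $O(rs)=o(1)$. A Bernoulli variable with variance $\varsigma^2$ has characteristic function of modulus at most $e^{-\varsigma^2x^2/4}$ for $|x|\le1$. The variance of $\beta L(a)/r+b\T\nabla L(a)$ is at least $\beta^2/4-C_F$. So the integrand is bounded by $C_F'e^{-\beta^2/16}$, with $b$ in a fixed compact set. Dominated convergence and Fourier inversion give
\[
\nu_n(F)\to\int\widehat F(0,b)e^{\mathrm i\beta v-|\beta\omega+b|^2/2}\,d\beta\,db=\nu(F).
\]
By L\'evy's continuity theorem, $F_0\nu_n\to F_0\nu$ weakly, which proves the claim.

The discontinuity of $\chi$ is $\nu$-null, and \eqref{eq:interval} controls its tail. Hence
\[
r\,\E_a\{g(\nabla L(a))\chi(L(a)-t_a)\}\to\phi(v)\,\E\{g(Z)\mid\omega\T Z=-v\}.
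\]
The integral of this limit over $v$ is $\E g(Z)$.

\textit{Step 5: integration.} Use the coordinates $(\omega,v)$ in \eqref{eq:EI}. For fixed $(\omega,v)$, we have $h(a/\sqrt{2t})-h(\omega)\to0$. Dominated convergence, justified by \eqref{eq:dominate}, gives
\[
\E\mathcal I(y)=|\mathbb S^{d-1}|\,e^{-t}(2t)^{d/2-1}\Big\{e^{-y}\,\E g(Z)\int e^{-h}\,d\sigma+o(1)\Big\}.
\]
Here $|\mathbb S^{d-1}|$ is the surface area. On the other hand, $\bar F(t)\sim(2\pi)^{-d/2}|\mathbb S^{d-1}|e^{-t}(2t)^{d/2-1}$. Since $\E g(Z)\to(2\pi)^{-d/2}$ as $\epsilon\to0$, the lemma follows from \eqref{eq:sandwich}.
\end{proof}

Note that $\bar F(t_m)\asymp1/m$. As $m\to\infty$, we have $t_m\sim\log m$ and $m\bar F(t_m)\to-\log(1-\alpha)$.

\begin{lemma}[Asymptotic independence]\label{lem:product}
Let $h_i\in\mathcal H_M$ be deterministic. Suppose either that $m\to\infty$, or that $m$ is fixed and the $h_i$ are constants tending to zero. Then
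\[
\prob\{\Lambda_i\le t_m+h_i(\widehat a_i/\sqrt{2t_m})\text{ for all }i\in\cS\}=(1-\alpha)^\vartheta+o(1),\qquad
\vartheta=\frac1m\sum_{i\in\cS}\int e^{-h_i}\,d\sigma.
\]
\end{lemma}

\begin{proof}
Take $c=2$, relabel $\cS$ as $[m]$, and write $t=t_m$. Put $M_i=\Lambda_i-h_i(\widehat a_i/\sqrt{2t})$, and define $M_i^{(k)}$ in the same way from $L_i^{(k)}$. By Lemma \ref{lem:local}(b), on $\Omega$ we have $\max_{i,k}|M_i-M_i^{(k)}|\le\epsilon_n$ for a deterministic $\epsilon_n\to0$.

Let $q_k=\bar F(t)\int e^{-h_k}d\sigma=O(1/m)$. For any sequence $y_n\to0$, uniformly in $k$ and on $\Omega_k$,
\begin{equation}\label{eq:conditional}
\prob(M_k^{(k)}>t+y_n\mid\cF_k)=q_k+o(1/m).
\end{equation}
For $m\to\infty$ this is Lemma \ref{lem:tail}. For fixed $m$, Lemma \ref{lem:local}(a) and \eqref{eq:derivatives} give $2\Lambda_k^{(k)}=\{1+O(\eta)\}|\nabla L_k^{(k)}(0)|^2$ with conditional probability tending to one, and the Lindeberg theorem applies.

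Define
\[
F_k=\{M_i\le t\text{ for all }i<k\},\qquad
F_k^\pm=\Omega_k\cap\{M_i^{(k)}\le t\pm\epsilon_n\text{ for all }i<k\}\in\cF_k.
\]
On $\Omega$, we have $F_k^-\subset F_k\subset F_k^+$, and $F_k^+\setminus F_k^-$ forces $|M_i^{(i)}-t|\le3\epsilon_n$ for some $i$. By \eqref{eq:conditional} and a union bound, $\prob(F_k^\pm)=\prob(F_k)+o(1)$ uniformly in $k$.

On $\Omega$, the event $F_k\cap\{M_k>t\}$ lies between $F_k^-\cap\{M_k^{(k)}>t+\epsilon_n\}$ and $F_k^+\cap\{M_k^{(k)}>t-\epsilon_n\}$. Conditioning on $\cF_k$ shows that its probability is $q_k\prob(F_k)+o(1/m)$. Hence
\[
\prob(F_{k+1})=(1-q_k)\prob(F_k)+o(1/m).
\]
Iteration gives $\prob(F_{m+1})=\prod_k(1-q_k)+o(1)=(1-\alpha)^\vartheta+o(1)$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Existence and uniqueness on $\Omega$ were proved in Lemmas \ref{lem:local} and \ref{lem:expansion}. Apply Jensen's inequality and a union bound to the exponential moment in Lemma \ref{lem:local}(b). Outside a subset of $\Omega$ of probability at most $e^{-t}$,
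\begin{equation}\label{eq:xis}
\sum_{i\in\cS}\xi_i^2\lesssim mt,\qquad\max_{i\in\cS}\xi_i^2\lesssim\ell+t,\qquad\text{where }\ell=\log(em).
\end{equation}
By the triangle inequality, it suffices to compare each of the three products $\bigotimes_iR_i$ with $\Phi^{\otimes m}$. For $\Pi_\cS$ and $Q_\cS$, every $\xi_i$ below may be replaced by one, so \eqref{eq:xis} is not needed.

By \eqref{eq:ratio} and $(e^{y/2}-1)^2\le y^2e^{|y|}$, the squared Hellinger distance between $R_i$ and $\Phi$ is $O(s^2\xi_i^2)$. Squared Hellinger distance is subadditive over products. Thus the total variation distance is $O\{s(\sum_i\xi_i^2)^{1/2}\}$, as claimed.

For product sets, put $\varepsilon=Cs\ell(\max_i\xi_i+\sqrt\ell)$ with $C$ large. We may assume $\varepsilon\le1/2$. By \eqref{eq:ratio}, $|dR_i/d\Phi-1|\le\varepsilon$ on $\{|u|^2\le8\ell\}$. On the complement, the $L^1$ distance between the densities is at most a constant times
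\[
s\xi_i\int_{|u|^2>8\ell}(1+|u|)^3e^{-|u|^2/4}\,du+e^{-c'N}\lesssim s\xi_i/m.
\]
Given Borel sets $B_i$, put $q_i=\Phi(B_i^c)$. We have shown that $|R_i(B_i^c)-q_i|\le\varepsilon q_i+\varepsilon/m$. Choose $q_i'\in[0,1]$ within $\varepsilon q_i$ of $q_i$ and within $\varepsilon/m$ of $R_i(B_i^c)$. Replacing each $R_i(B_i)$ by $1-q_i'$ changes the product by at most $\varepsilon$. The mean value theorem then gives
\[
\Big|\prod_iR_i(B_i)-\prod_i(1-q_i)\Big|\le\varepsilon+\varepsilon\sum_iq_i\exp\Big(-\frac12\sum_{j\ne i}q_j\Big)\le3\varepsilon.
\]
With \eqref{eq:xis}, this proves the bound on $\dr$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $\omega_i=G_i^{1/2}x_{0i}/|G_i^{1/2}x_{0i}|$. Assumption \ref{as:model}(a) gives $v_j\T G_i^{-1/2}\omega_i\gtrsim1$ for every $j$. When $p_{ij}\le1/3$, each weight in \eqref{eq:T} is at least $1/3$. Since $\E\nabla(b\T Z)^3=3|b|^2b$,
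\begin{equation}\label{eq:skew}
T_i(\omega_i)\gtrsim1,\qquad\omega_i\T\E\nabla T_i(Z)\gtrsim1.
\end{equation}
Work on $\Omega$, where the same bounds hold for $\widehat T_i$.

Put $r=\sqrt{\log(em)}$, so that $sr\to0$. By \eqref{eq:post}, for any Gaussian $R_i$ and $|w|\le1$,
\[
\log(dR_i/d\Pi_i)(rw)=g_i(w)+O(s^2r^4),
\]
where $g_i$ is a polynomial of degree three with cubic part $-sr^3\widehat T_i/3$. The remainder does not depend on $R_i$. All norms on polynomials of degree at most three are equivalent. Hence the supremum of $|g_i|$ on the unit ball is $\gtrsim sr^3$, and the Lipschitz constant of $g_i$ there is at most a constant times that supremum. It follows that $\{|u|\le r\}$ contains a ball of radius $\gtrsim r$ on which $\log(dR_i/d\Pi_i)$ has constant sign and modulus at least $c_2sr^3$.

By \eqref{eq:ratio}, this ball has $\Pi_i$-mass $\gtrsim e^{-3r^2/4}\ge1/(em)$. Choose a subset $D_i$ of it with $\Pi_i(D_i)=c_3/m$, where $c_3\le1/4$ is a constant. Put $y=(c_2sr^3)\wedge\log2$. For some $k\ge m/2$ vertices the signs agree. So either all of them satisfy $R_i(D_i)\ge e^yc_3/m$, or all satisfy $R_i(D_i)\le e^{-y}c_3/m$. Take $B_i=D_i^c$ for these vertices and $B_i=\R^d$ for the others. Then
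\[
\dr(\Pi_\cS,R)\ge\min_\pm\big|(1-c_3/m)^k-(1-e^{\pm y}c_3/m)^k\big|\gtrsim y,
\]
because the derivative of $x\mapsto(1-x/m)^k$ has modulus at least $1/4$ on $[0,1/2]$. This is the bound on $\dr$. Its case $m=1$ gives $\tv(\Pi_i,R_i)\gtrsim s$, and Result \ref{res:tools}(iii) gives the bound on $\tv$.

If $\rho\to0$ or the priors are flat, then $b_i=o(1)$. By \eqref{eq:vi} and \eqref{eq:skew}, $\omega_i\T\mu_i\gtrsim s$. The half-space $\{\omega_i\T u>0\}$ has $\cN_i$-mass $1/2$ and $Q_i$-mass at least $1/2+c_4s$. Result \ref{res:tools}(iii) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

\begin{proof}
On $\Omega$, the vector in the theorem equals $\widehat a_i+H_i^{-1/2}\mu_i=\widehat a_i+O(s)$. By \eqref{eq:hessian} and \eqref{eq:compare},
\[
\widehat a_i=\{I+O(\eta)\}\{\nabla L_i^{(i)}(0)+O(\zeta)\}.
\]
The claim follows from Lemma \ref{lem:local}(a) and the Lindeberg theorem, applied conditionally on $\cF_i$.
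\end{proof}

\subsection{Proof of Theorem \ref{thm:coverage}}

\begin{proof}
Write $t=t_m$, $\kappa=s(2t)^{3/2}$, and $w_i=\widehat a_i/\sqrt{2t}$. By passing to subsequences, we may assume that $m$ is fixed or tends to infinity, and that $\kappa$ is bounded or tends to infinity. We work on $\Omega$.

\textit{Proof of (a).} The point $x_i^\circ$ has coordinate $u_i=-H_i^{1/2}\widehat a_i$, and $\Lambda_i=f_i(u_i)$. It belongs to $\mathcal E_i$ exactly when
\[
\cW_i:=\tfrac12(u_i-\mu_i)\T\Sigma_i^{-1}(u_i-\mu_i)\le t.
\]
By \eqref{eq:vi} and $|u_i|\lesssim\sqrt{\log n}$, we have $\cW_i=|u_i|^2/2+O(\eta)$. Also, $\widehat T_i(u_i)=-T_i(\widehat a_i)+O(\eta|\widehat a_i|^3)$. So \eqref{eq:f} gives
\begin{equation}\label{eq:wald}
\cW_i=\Lambda_i-\frac\kappa3T_i(w_i)+O\{\eta(1+\kappa|w_i|^3)\}.
\end{equation}

If $m$ is fixed, the $\widehat a_i$ are tight and $\kappa\to0$. Thus $\cW_i=\Lambda_i+o_\prob(1)$, and Lemma \ref{lem:product} gives the formula.

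Suppose that $m\to\infty$ and $\kappa$ is bounded. For each constant $M$, Lemma \ref{lem:product} gives
\begin{equation}\label{eq:max}
\prob\Big(\max_{i\in\cS}\Lambda_i>t+M\Big)\to1-(1-\alpha)^{e^{-M}}.
\end{equation}
Since $\Lambda_i=\{1+O(\eta)\}t|w_i|^2$, it follows that $\max_{i\in\cS}|w_i|\le2$ with probability tending to one. Choose uniformly bounded and Lipschitz functions $h_i$ that equal $\kappa T_i/3$ on $\{|w|\le2\}$. By \eqref{eq:wald} and Lemma \ref{lem:product}, applied to $h_i\pm C\eta$, the coverage is $(1-\alpha)^\vartheta+o(1)$ with
\[
\vartheta=\frac1m\sum_{i\in\cS}\int e^{-\kappa T_i/3}\,d\sigma.
\]
As $T_i$ is odd and $t\sim\log m$, we have $\vartheta=\Theta_\cS+o(1)$.

Suppose finally that $\kappa\to\infty$. Then $N=o(\log^3n)$, so $\rho\to0$ and \eqref{eq:skew} holds. There is a constant $c_0\in(0,1)$ such that $T_i\le-c_0$ within distance $c_0$ of $-\omega_i$. In particular, $\Theta_\cS\to\infty$. Fix $M$, and choose uniformly Lipschitz $h_i$ with values in $[-M,M]$, equal to $-M$ within distance $c_0/2$ of $-\omega_i$ and to $M$ beyond distance $c_0$.

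For large $n$, the inequalities $\cW_i\le t$ and $\Lambda_i\le t+M$ together imply $\Lambda_i\le t+h_i(w_i)$. This is immediate if $|w_i+\omega_i|\ge c_0$. Otherwise, \eqref{eq:wald} gives $\Lambda_i\le t-c_0\kappa/4\le t-M$. By Lemma \ref{lem:product} and \eqref{eq:max}, the upper limit of the coverage is at most
\[
(1-\alpha)^{c_5e^M}+1-(1-\alpha)^{e^{-M}},
\]
where $c_5>0$ does not depend on $M$. Letting $M\to\infty$ shows that the coverage tends to zero. This proves the formula in all cases.

If $(\log m)^3/N\to0$, then $\Theta_\cS\to1$. Otherwise, this ratio is bounded away from zero along a subsequence. There $\rho\to0$, and \eqref{eq:skew} keeps $\Theta_\cS$ bounded away from one. This proves the equivalence.

\textit{Proof of (b).} In the coordinate $u$, $\mathcal L_i=\{f_i\le t+f_i(\mu_i)\}$, and $0\le f_i(\mu_i)\lesssim s^2$. Hence the event $x_i^\circ\in\mathcal L_i$ lies between $\{\Lambda_i\le t\}$ and $\{\Lambda_i\le t+Cs^2\}$. Lemma \ref{lem:product} gives the coverage.

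For the posterior probability, take $K$ large. By Lemma \ref{lem:expansion}, $\Pi_i(|u|>K\sqrt{\log n})\le n^{-2}$. On the complementary ball the log prior varies by $o(1)$. By \eqref{eq:normalizer}, the posterior density there is $\{1+o(1)\}(2\pi)^{-d/2}e^{-f_i(u)}$. By \eqref{eq:hessian}, along each ray in that ball,
\[
\partial_rf_i(r\omega)=\{1+O(\eta)\}r,\qquad f_i(r\omega)=\{1+O(\eta)\}r^2/2.
\]
Substituting $y=f_i(r\omega)$ in polar coordinates gives, uniformly in $i$,
\[
\Pi_i(\mathcal L_i^c)=\{1+o(1)\}\int_{t+f_i(\mu_i)}^\infty\frac{e^{-y}y^{d/2-1}}{\Gamma(d/2)}\,dy+O(n^{-2})=\{1+o(1)\}\bar F(t).
\]
Since $m\bar F(t)$ is bounded, $\prod_{i\in\cS}\Pi_i(\mathcal L_i)=\{1-\bar F(t)\}^m+o(1)=1-\alpha+o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2020)]{abbe}
Abbe, E., Fan, J., Wang, K., and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \emph{The Annals of Statistics}, 48:1452--1474.

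\bibitem[Bikelis(1966)]{bikelis}
Bikelis, A. (1966). Estimates of the remainder term in the central limit theorem. \emph{Litovskii Matematicheskii Sbornik}, 6:323--346.

\bibitem[Chan and Lai(2000)]{chanlai}
Chan, H.~P. and Lai, T.~L. (2000). Asymptotic approximations for error probabilities of sequential or fixed sample size tests in exponential families. \emph{The Annals of Statistics}, 28:1638--1669.

\bibitem[Chang and Cape(2025)]{chang}
Chang, J. and Cape, J. (2025). Extreme value theory for singular subspace estimation in the matrix denoising model. arXiv:2507.19978.

\bibitem[Chernozhukov et~al.(2017)]{cck}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{The Annals of Probability}, 45:2309--2352.

\bibitem[Durante et~al.(2023)]{durante}
Durante, D., Pozza, F., and Szabo, B. (2023). Skewed Bernstein--von Mises theorem and skew-modal approximations. arXiv:2301.03038.

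\bibitem[Holland et~al.(1983)]{holland}
Holland, P.~W., Laskey, K.~B., and Leinhardt, S. (1983). Stochastic blockmodels: First steps. \emph{Social Networks}, 5:109--137.

\bibitem[Katsevich(2023)]{kats}
Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: A refined analysis and new skew correction. arXiv:2306.07262.

\bibitem[Katsevich and Rigollet(2024)]{kr}
Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. \emph{The Annals of Statistics}, 52:1384--1409.

\bibitem[Kontorovich(2025)]{kont}
Kontorovich, A. (2025). On the tensorization of the variational distance. \emph{Electronic Communications in Probability}, 30. arXiv:2409.10368.

\bibitem[Lei and Rinaldo(2015)]{lei}
Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{The Annals of Statistics}, 43:215--237.

\bibitem[Rubin-Delanchy et~al.(2022)]{rubin}
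Rubin-Delanchy, P., Cape, J., Tang, M., and Priebe, C.~E. (2022). A statistical interpretation of spectral embedding: The generalised random dot product graph. \emph{Journal of the Royal Statistical Society Series B}, 84:1446--1473.

\bibitem[Stone(1965)]{stone}
Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{The Annals of Mathematical Statistics}, 36:546--551.

\bibitem[Woodroofe(1978)]{woodroofe}
Woodroofe, M. (1978). Large deviations of likelihood ratio statistics with applications to sequential testing. \emph{The Annals of Statistics}, 6:72--84.

\bibitem[Wu and Xie(2022)]{wuxie22}
Wu, D. and Xie, F. (2022). Statistical inference of random graphs with a surrogate likelihood function. arXiv:2207.01702.

\bibitem[Wu and Xie(2025)]{wuxie25}
Wu, D. and Xie, F. (2025). SANVI: A fast spectral-assisted network variational inference method with an extended surrogate likelihood function. arXiv:2509.00562.

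\bibitem[Xie(2024)]{xie24}
Xie, F. (2024). Entrywise limit theorems for eigenvectors of signal-plus-noise matrix models with weak signals. \emph{Bernoulli}, 30:388--418.

\bibitem[Xie and Xu(2023)]{xiexu}
Xie, F. and Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. \emph{Journal of the American Statistical Association}, 118:651--664.

\bibitem[Yano and Kato(2018)]{yano}
Yano, K. and Kato, K. (2018). On frequentist coverage errors of Bayesian credible sets in moderately high dimensions. arXiv:1803.03450.

\bibitem[Young and Scheinerman(2007)]{young}
Young, S.~J. and Scheinerman, E.~R. (2007). Random dot product graph models for social networks. In \emph{Algorithms and Models for the Web-Graph}, pages 138--149. Springer.

\end{thebibliography}
\end{document}
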